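# Anytime Contracts by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who may cancel an AI service at any moment needs a payment rule that rewards effort under every admissible exit rule. Velasevic, Saig and Mazumdar proved that a scaled likelihood-ratio test does this with the smallest possible budget, and gave a formula for that budget. We give a simpler proof of their theorem in its full generality. Rounding each payment to either zero or the whole budget, according to the likelihood ratio, weakens no incentive constraint. This one inequality yields the optimal contract, the budget formula and the criterion for infeasibility. The proof needs no density for the stopped process and uses total variation only through its definition. The argument also covers randomized exit and, with discounting, exit rules that may never stop.

## 1 Introduction

An AI provider can save money by quietly serving a weaker model than the one it promised. Paying for measured quality can remove this temptation, but a payment rule designed for a fixed duration may fail once the client is free to leave. Velasevic, Saig and Mazumdar [9] therefore ask for an *anytime contract*, which is incentive compatible under every stopping rule in a given class. Their main theorem identifies such a contract whose largest payment is as small as possible.

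The design problem has one constraint for each stopping rule, but these constraints never disagree about which way a payment should move. Suppose that outputs pass independently with probability $3/4$ under the promised model and $1/4$ under the cheap one. Add one unit to the payment for the history (pass, pass). If the exit rule stops at that history, the advantage of the promised model grows by $9/16-1/16$. Otherwise nothing changes. So this payment may as well equal the whole budget, and for the same reason the payment for (fail, fail) may as well be zero. Our proof makes all such changes at once.

**Contributions:**

- **A proof by rounding:** We derive the whole of [9, Thm. 1] from one inequality. The proof, in Appendix A.1, covers general signal spaces, adaptive routers, arbitrary classes of integrable stopping times, and the degenerate cases.
- **General exit rules:** The same argument applies when the stopping rule is replaced by nonnegative weights on histories. It does not require absolute continuity.

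### 1.1 Related Work

**Statistical contracts.** Saig, Talgam-Cohen and Rosenfeld [7] solve the two-action minimum-budget problem with finitely many outcomes by linear-programming duality. They also identify contracts with scaled hypothesis tests, a correspondence extended in [6]. The theorem for uncertain stopping is due to [9], whose proof is the only one we know of. We compare the two proofs in Section 3.

**Sequential testing.** The ideas behind our inequality are classical. Subtracting an arbitrary test from a likelihood-ratio test and inspecting the sign is the standard proof of the Neyman–Pearson lemma [4]. That the best terminal decision can be chosen independently of the stopping rule is a basic principle of Bayesian sequential analysis [1]. Novikov [5, Thm. 2] states it for dependent observations and randomized stopping. Our rounding inequality is this principle for two equally likely hypotheses, written in terms of payments. We prove it directly, and our contribution is to deduce the contract theorem from it alone.

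**Dynamic contracting.** Jeong et al. [3] obtain likelihood-ratio contracts for linear control systems, with payment at a deterministic horizon. Chugg, Ghosh and Ramdas [2] use e-processes to characterize sequential contracts that deter agents of an undesirable hidden type. Both works study objectives other than the minimum budget.

## 2 Problem Setting

We use the model of [9]. The provider has a finite set $\mathcal G$ of models with costs $c_g\ge0$. It privately selects a router $\pi\in\{\mathrm H,\mathrm L\}$, and the client wants it to select $\mathrm H$. At each step $t\ge1$, the router picks a model $g_t$, possibly adaptively and at random, and the client sees a signal $s_t$ in a measurable space $\mathcal S$. Histories $s_{1:t}$ lie in the disjoint union $\mathcal S^+=\bigcup_{t\ge1}\mathcal S^t$. All sets and functions of histories are measurable.

**Likelihood ratio.** At every history $h$ reachable under $\mathrm L$, the law of the next signal under $\mathrm L$ is assumed to have a density $m(\cdot\mid h)$ with respect to its law under $\mathrm H$. The likelihood ratio is $M(s_{1:t})=\prod_{i\le t}m(s_i\mid s_{1:i-1})$. Thus, for each *fixed* $t$ and each bounded function $Z$ of $s_{1:t}$,

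$$
\mathbb E_{\mathrm L}[Z]=\mathbb E_{\mathrm H}[M(s_{1:t})\,Z]. \tag{1}
$$

This defining property of a likelihood ratio is also the starting point in [9]. For completeness, Appendix A.2 checks it against the product formula.

**Contracts.** Let $\mathcal T$ be any class of stopping times for the filtration $\sigma(s_{1:t})$, each integrable under both routers. A contract $w:\mathcal S^+\to[0,\infty)$ pays $w(s_{1:\tau})$ on exit, and its *budget* is $\sup w$. The provider's utility is

$$
U_\pi[w;\tau]=\mathbb E_\pi\Big[w(s_{1:\tau})-\sum_{i\le\tau}c_{g_i}\Big].
$$

Expected costs are finite, being at most $\mathbb E_\pi[\tau]\max_g c_g$. We call $w$ an *anytime contract* if $U_{\mathrm H}[w;\tau]\ge U_{\mathrm L}[w;\tau]$ for all $\tau\in\mathcal T$.

For bounded $w$, define the pay gap and the cost gap by

$$
D_\tau(w)=\mathbb E_{\mathrm H}[w(s_{1:\tau})]-\mathbb E_{\mathrm L}[w(s_{1:\tau})],
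\qquad
\Delta_\tau=U_{\mathrm L}[0;\tau]-U_{\mathrm H}[0;\tau].
$$

The incentive constraints then read

$$
D_\tau(w)\ge\Delta_\tau\qquad\text{for all }\tau\in\mathcal T. \tag{2}
$$

**Total variation.** Let $\mathcal Q^\tau_\pi$ be the law of $s_{1:\tau}$ under $\pi$. The total variation distance between the two laws is the largest gap between the probabilities they assign to an event:

$$
d_\tau=\operatorname{d_{TV}}(\mathcal Q^\tau_{\mathrm L},\mathcal Q^\tau_{\mathrm H})=\sup_{E\subseteq\mathcal S^+}D_\tau(\mathbf 1_E). \tag{3}
$$

No absolute value is needed, since complementing $E$ reverses the sign.

## 3 Anytime Contracts

As in [9], we take $(x/0)^+$ to be $0$ for $x\le0$ and $\infty$ for $x>0$, and we set $\sup\emptyset=0$.

**Theorem 1** (Velasevic, Saig and Mazumdar [9]). *Let*

$$
\phi=\mathbf 1\{M\le1\},
\qquad
B^\star=\sup_{\tau\in\mathcal T}\left(\frac{\Delta_\tau}{d_\tau}\right)^{+}. \tag{4}
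$$

*If $B^\star<\infty$, then $B^\star\phi$ is an anytime contract of minimum budget, and its budget is $B^\star$. If $B^\star=\infty$, then no anytime contract has finite budget.*

The proof is in Appendix A.1. Intuitively, replacing a contract $w\le B$ by $B\phi$ adds a bonus on histories that favor $\mathrm H$ and a fine on those that favor $\mathrm L$. An exit rule selects which bonuses and fines are collected, but cannot change their signs. Rounding therefore preserves incentive compatibility, which leaves only the number $B$ to choose.

**Comparison with the original proof.** The proof in [9, App. B.2] has four stages:

1. It shows that $M(s_{1:\tau})$ is the Radon–Nikodym derivative between the stopped laws.
2. It rewrites each constraint as an expectation under $\mathrm H$ and bounds the integrand.
3. It evaluates that bound with the density formula for total variation (Scheffé's identity [8]).
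4. It derives a lower bound on the budget and separately verifies attainment, treating $d_\tau=0$ in each part.

Our proof shares with it the split over the events $\{\tau=t\}$ and the comparison of $M$ with $1$. The difference is that we compare two contracts at each fixed time, before summing over times. This makes the stopped density of stage 1 unnecessary. The identity of stage 3 is not needed either, because events are themselves contracts with budget at most one, so the same comparison finds the maximizer in Eq. (3). Stage 4 becomes one chain of equivalences, which includes the degenerate cases.

## 4 General Exit Rules

Rounding uses the stopping rule only as a nonnegative weight, and the likelihood ratio only to decide which router a history favors. We now keep just these two features and drop absolute continuity.

Let $\nu_t$ be the law of $s_{1:t}$ under $\mathrm H$ minus its law under $\mathrm L$. By the Hahn decomposition theorem, there is a set $G_t\subseteq\mathcal S^t$ such that $\nu_t$ is nonnegative on subsets of $G_t$ and nonpositive on subsets of its complement. In this section, $\phi$ is the indicator of $\bigcup_tG_t$. When Eq. (1) holds, we may still take $\phi=\mathbf 1\{M\le1\}$.

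A *weighted exit rule* $r$ consists of two finite expected costs $C_{\mathrm H}(r),C_{\mathrm L}(r)$ and a weight $a_r:\mathcal S^+\to[0,\infty)$ with $\sum_t\mathbb E_\pi[a_r(s_{1:t})]<\infty$ for both routers. It gives the provider utility

$$
U_\pi[w;r]=\sum_{t\ge1}\mathbb E_\pi[a_r(s_{1:t})\,w(s_{1:t})]-C_\pi(r).
$$

**Proposition 1.** *The conclusions of Theorem 1 hold for any class of weighted exit rules, with $\phi$ as above and $B^\star=\sup_r(\Delta_r/d_r)^+$, where*

$$
\Delta_r=C_{\mathrm H}(r)-C_{\mathrm L}(r),
\qquad
d_r=\sum_{t\ge1}\int_{G_t}a_r\,\mathrm d\nu_t\ \ge 0 .
$$

The proof is in Appendix B. Three choices of weight are of interest.

**Singular signal laws.** For $a_r(s_{1:t})=\mathbf 1\{\tau=t\}$ with $\tau$ integrable, $d_r$ is the total variation distance $d_\tau$. This gives Theorem 1 without absolute continuity, an extension indicated in a footnote of [9].

**Randomized exit.** If the client also uses independent private coins, let $a_r(h)$ be the probability, over those coins, of stopping exactly at the end of $h$.

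**Discounting.** For $0<\delta<1$, take $a_r(s_{1:t})=\delta^t\mathbf 1\{\tau=t\}$ and $C_\pi(r)=\mathbb E_\pi\sum_{i\le\tau}\delta^ic_{g_i}$. The finiteness conditions then hold for every stopping time, including those that are infinite with positive probability. No payment is made when $\tau=\infty$.

## 5 Conclusion & limitations

One contract is optimal for a whole class of stopping rules because all the incentive constraints favor the same rounding of payments. The argument depends on having a single deviation, since two deviations may call for rounding the same payment in opposite directions. It also depends on the budget objective. Rounding can increase the expected transfer, so it does not characterize contracts of minimum expected pay.

## Appendix A: Anytime Contracts

### A.1 Proof of Theorem 1

Let $0\le w\le B<\infty$, and let $f=B\phi-w$ be the change in pay caused by rounding. Then $f\ge0$ where $M\le1$ and $f\le0$ where $M>1$, so $Mf\le f$ everywhere.

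For $\tau\in\mathcal T$, the event $\{\tau=t\}$ is determined by $s_{1:t}$. With $f$ and $M$ evaluated at $s_{1:t}$, Eq. (1) therefore gives

$$
\mathbb E_{\mathrm L}\big[f\,\mathbf 1\{\tau=t\}\big]
=\mathbb E_{\mathrm H}\big[Mf\,\mathbf 1\{\tau=t\}\big]
\le\mathbb E_{\mathrm H}\big[f\,\mathbf 1\{\tau=t\}\big].
$$

Since $f$ is bounded and $\tau$ is almost surely finite under both routers, summing the outer terms over $t$ gives $D_\tau(f)\ge0$. That is,

$$
D_\tau(w)\le D_\tau(B\phi). \tag{5}
$$

For $B=1$, this shows that the indicator $\phi$ attains the supremum in Eq. (3), so $D_\tau(\phi)=d_\tau$. Hence, for every $B\in[0,\infty)$,

$$
\begin{aligned}
&\text{some anytime contract has budget at most }B\\
&\quad\iff B\phi\text{ is an anytime contract} &&\text{by (2) and (5)}\\
&\quad\iff B\,d_\tau\ge\Delta_\tau\ \text{ for all }\tau\in\mathcal T &&\text{by (2)}\\
&\quad\iff B\ge B^\star &&\text{by (4).}
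\end{aligned}
$$

These equivalences give both assertions of the theorem. ∎

### A.2 The product formula for the likelihood ratio

We check Eq. (1) for nonnegative $Z=z(s_{1:t})$ by induction, starting from $M=1$ at $t=0$. Let $\mathcal P_{\mathrm H}(\cdot\mid h)$ be the law of the next signal under $\mathrm H$, and put $\bar z(h)=\int z(h,s)\,m(s\mid h)\,\mathcal P_{\mathrm H}(\mathrm ds\mid h)$. Then

$$
\mathbb E_{\mathrm L}[Z]
=\mathbb E_{\mathrm L}[\bar z(s_{1:t-1})]
=\mathbb E_{\mathrm H}[M(s_{1:t-1})\,\bar z(s_{1:t-1})]
=\mathbb E_{\mathrm H}[M(s_{1:t})\,Z].
$$

The outer equalities condition on $s_{1:t-1}$, and the middle one is the induction hypothesis. For bounded signed $Z$, subtract the identities for its positive and negative parts.

## Appendix B: Proof of Proposition 1

For bounded $w$, put $D_r(w)=\sum_t\int a_rw\,\mathrm d\nu_t$. The series converges absolutely by the assumption on $a_r$, and the constraint for $r$ is $D_r(w)\ge\Delta_r$.

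If $0\le w\le B$, then $a_r(B\phi-w)$ is nonnegative on $G_t$ and nonpositive on $\mathcal S^t\setminus G_t$. Its integral against $\nu_t$ is therefore nonnegative. Summing over $t$ gives

$$
D_r(w)\le D_r(B\phi)=B\,d_r,
$$

and the chain of equivalences in Appendix A.1 applies with $r$ in place of $\tau$.

When $a_r(s_{1:t})=\mathbf 1\{\tau=t\}$ for an integrable $\tau$, we have $D_r=D_\tau$. Taking $B=1$ and letting $w$ range over indicators then shows that $d_r=d_\tau$, as stated in Section 4. ∎
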